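# Is margin necessary for surviving random projection?

Claude

*Autonomous unpublished manuscript*

## Abstract

A large normalised margin is enough for a dataset to stay linearly separable after Gaussian random projection. We prove a converse that holds for every individual dataset. If the margin stays below $\gamma$ after any $k$ directions are deleted, then $(2-o(1))\gamma^{-2}\ln(k\gamma^2)$ projections are necessary, as $\gamma\to0$ and $k\gamma^2\to\infty$. If a dataset survives $n$ projections and $k\ge(1+\epsilon)n$, then $k$ directions can be deleted so that a union bound over margins succeeds with $O_\epsilon(n\ln k/\ln(k/n))$ projections. Examples show that both bounds are optimal. Margins therefore determine the number of projections that a dataset needs up to a factor whose worst case is $\Theta(\ln n/\ln\ln n)$, whatever the sample size and dimension.

## 1. Introduction

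Following Arriaga & Vempala (2006) and Balcan et al. (2006), Shi et al. (2012) proved that $m$ points with normalised margin $\gamma$ remain separable after $O(\gamma^{-2}\ln m)$ Gaussian projections. Their proof controls one angle per point and takes a union bound. They ended by suggesting that a better bound should follow from using the way the data are distributed. We ask how much can be gained in this way. Can a dataset survive projection for a reason that has nothing to do with margins?

Later work has supplied further sufficient conditions, based on flipping probabilities and Gaussian widths (Durrant & Kabán, 2013; Kabán & Durrant, 2017; McVay et al., 2022). The exact threshold is the statistical dimension of a cone (Amelunxen et al., 2014; Bandeira et al., 2014), but this does not tell us what data with a small threshold look like. Lower bounds in terms of margin are known for specially constructed instances (e.g. Bangachev et al., 2026). We know of no earlier converse that applies to all datasets.

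We prove two such converses. Theorem 8 bounds the threshold of any dataset from below by its margin, with the optimal leading constant. Theorem 9 shows that any dataset with a small threshold consists of a low-dimensional part and a part covered by a union bound over margins. Theorem 13 shows that the trade-off between the two parts has the optimal order. We also show that the memory of the one-parameter multiclass method of Shi et al. must grow linearly with the number of classes.

The closest mathematical results concern convex bodies. Pisier (1989, Chapter 9) and Li & Linde (1999) bound the Gaussian width that is left after deleting $k$ directions from a symmetric body. They assume bounds on covering numbers or small-ball probabilities, and lose a factor $\ln^2k$ on the scale used here. Bizeul (2026) and Paouris & Pathak (2026) obtain optimal mean-width estimates for bodies in a suitable position. We have no symmetry and no volume hypothesis. The separating directions can have arbitrarily small Gaussian measure even when two projections suffice.

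## 2. Motivation and Definitions

Let $S=\{(x_i,y_i)\}_{i=1}^m\subset\mathbb R^d\times\{\pm1\}$. Write $z_i=y_ix_i$, and let $K$ be the cone of nonnegative combinations of the $z_i$. The matrix $R\in\mathbb R^{n\times d}$ has independent $\mathcal N(0,1/n)$ entries, $g$ is a standard Gaussian vector, and $\xi$ is a standard normal variable. Matrix norms are operator norms. The letters $c,C$ denote positive constants that depend only on their subscripts, if any.

**Definition 1 (Normalised margin)** *The dataset $S$ is separable if some unit vector $u$ has $\langle u,z_i\rangle>0$ for all $i$. Its margin is $\gamma=\max_{\|u\|=1}\min_i\langle u,z_i\rangle/\|z_i\|$.*

The naive converse of margin preservation is false. Consider
$$S_{D,\sigma}=\{(e_0+\sigma e_i,+1),\ (-e_0+\sigma e_i,-1):1\le i\le D\}\subset\mathbb R^{D+1}\times\{\pm1\},$$
whose signed points are $e_0\pm\sigma e_i$. For $D=1$ these are the signed points of the counter-example of Shi et al. The margin tends to zero as $\sigma$ grows, yet two projections always suffice. A few directions can thus ruin the margin at almost no cost, and we must discount them.

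**Definition 2 (Trimmed margin)** *A $k$-trimming of $S$ consists of an orthogonal projection $P$ with $\dim\ker P\le k$ and a unit vector $u$ in its range with $\langle u,z_i\rangle>0$ for all $i$. We write $Q=P-uu^\top$. Optimising over $k$-trimmings, set*
$$\gamma_k=\sup_{P,u}\min_i\frac{\langle u,z_i\rangle}{\|Pz_i\|},\qquad \tau_k=\gamma_k^{-2}-1=\inf_{P,u}\max_i\frac{\|Qz_i\|^2}{\langle u,z_i\rangle^2}.$$

There is a second obstacle. Adding points inside $K$ worsens the union bound but has no effect on separability. We therefore let the union bound run over any set whose cone contains the data, with each point keeping its own margin.

**Definition 3 (Margin certificate)** *For $t>0$, a $(k,t)$-certificate is a $k$-trimming $(P,u)$ together with finitely many vectors $v_j=u+s_j$, $s_j\perp u$, such that every $Pz_i$ is a nonnegative combination of the $v_j$ and*
$$\sum_j\exp\Big(-\frac{t}{2\|s_j\|^2}\Big)\le\frac12.\tag{1}$$
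*Terms with $s_j=0$ count as zero. The infimum of the possible $t$ is denoted by $t_k(S)$.*

The point $v_j$ has normalised margin $(1+\|s_j\|^2)^{-1/2}$. The $j$-th term of (1) is the Gaussian tail bound for the event $\langle Ru,Rv_j\rangle\le0$, given $n\|Ru\|^2=t$. Since $\|Ru\|\approx1$, condition (1) says that the union bound succeeds with about $t$ projections. Using the rescaled data as the $v_j$ gives $t_k\le2\tau_k\ln(2m)$. For $k=0$ this is the estimate of Shi et al., up to constants.

### 2.1. The number of projections a dataset needs

**Definition 4 (Threshold)** *The threshold of a separable dataset is the statistical dimension $\Delta(S)=\mathbb E\|\Pi_Kg\|^2$, where $\Pi_K$ is the nearest-point map onto $K$.*

We will use the standard identities
$$\|\Pi_Kg\|=\sup\{\langle g,z\rangle:z\in K,\ \|z\|\le1\}=\operatorname{dist}(g,K^\circ),$$
where $K^\circ$ is the polar cone. The name "threshold" is justified by known results.

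**Lemma 5 (Phase transition)** *Let $S$ be separable, let $\Delta=\Delta(S)$, and put $p(s)=4\exp(-cs^2/(\Delta+s))$ for $s\ge0$. The projected data are separable with probability at most $p(s)$ if $n\le\Delta-s$, and at least $1-p(s)$ if $n\ge\Delta+s$. If $\epsilon,\delta\in(0,1)$ and $n\ge C\epsilon^{-2}(\Delta+\ln(2/\delta))$, their margin is at least $\frac{1-\epsilon}{1+\epsilon}\gamma$ with probability at least $1-\delta$.*

**Proof of Lemma 5.** The projected data are separable exactly when $0\notin\operatorname{conv}\{Rz_i\}$, that is, when $K\cap\ker R=\{0\}$. The stated bounds for this event are Theorem 7.1 of Amelunxen et al. (2014).

Under the last hypothesis, the theorem of Gordon (1988) gives $(1-\epsilon)\|z\|\le\|Rz\|\le(1+\epsilon)\|z\|$ for all $z\in K$, with probability at least $1-\delta$. The new margin is the minimum of $\|Rz\|$ over $z=\sum_ip_iz_i/\|Rz_i\|$ with convex weights $p_i$. If $u$ attains $\gamma$, every such $z$ has $\|z\|\ge\langle u,z\rangle\ge\gamma/(1+\epsilon)$. ∎

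Thus preserving separability and preserving a fixed fraction of the margin both take $\Theta(\Delta)$ projections.

## 3. Margin Is Necessary

We begin with the easy direction.

**Lemma 6 (Certificates suffice)** *Given a $(k,t)$-certificate, let $Z=\max_j|\langle g,s_j\rangle|$. Then*
$$\mathbb EZ^2\le2t,\qquad|\langle g,Qz\rangle|\le Z\langle u,z\rangle\quad\text{for all }z\in K.\tag{2}$$
*Moreover, $\tau_k\le t_k$ and $\Delta(S)\le3(k+1+t_k)$.*

**Proof of Lemma 6.** We have $\Pr(|\xi|>x)\le e^{-x^2/2}$, so (1) gives $\Pr(Z^2>qt)\le2^{-q}$ for $q\ge1$. Integrating gives $\mathbb EZ^2\le2t$.

For $z\in K$, write $Pz=\sum_jc_jv_j$ with $c_j\ge0$. Then $\sum_jc_j=\langle u,z\rangle$ and $Qz=\sum_jc_js_j$. This proves (2), and also gives $\tau_k\le\max_j\|s_j\|^2\le t/(2\ln2)$.

Finally, (2) implies $\|\Pi_Kg\|\le\|(I-Q)g\|+Z$. The projection $I-Q$ has rank at most $k+1$, so $\Delta\le(\sqrt{k+1}+\sqrt{2t})^2\le3(k+1+t)$. ∎

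Both converses rest on the next theorem. It provides a classifier $w$ that tolerates Gaussian noise, provided the noise is damped in $k$ directions and a residual $r$ is subtracted. The key point is that the residual is spread over many directions.

**Theorem 7 (Balanced residual)** *Let $S$ be separable, $k\ge0$ an integer and $\eta>0$. There exist*

- *a symmetric matrix $A$ with $0\prec A\preceq I$ and $\operatorname{rank}(I-A)\le k$,*
- *a vector $w$ with $\langle w,z_i\rangle>0$ for all $i$, and*
- *a Lipschitz map $r:\mathbb R^d\to\mathbb R^d$ with $\mathbb Er(g)=0$, whose Jacobian $M(g)$ is almost surely an orthogonal projection,*

*such that, with $\Sigma=\mathbb E\,r(g)r(g)^\top$ and $J=\mathbb EM(g)$,*
$$\langle Az_i,\,g-r(g)\rangle\le\langle w,z_i\rangle\quad\text{almost surely, for all }i,\tag{3}$$
$$\|w\|^2+\operatorname{tr}\Sigma=\operatorname{tr}J\le\Delta(S),\tag{4}$$
$$\|B\|\le\frac{\operatorname{tr}B+\eta}{k+1}.\tag{5}$$
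*Here $B$ is whichever of $\Sigma$ and $J$ we specify in advance.*

The proof is given in Section 4. Such a pair $(A,w)$ determines a $k$-trimming. Put $u=w/\|w\|$, let $Q$ project onto the orthogonal complement of $\operatorname{range}(I-A)+\mathbb Ru$, and set $P=Q+uu^\top$. Then
$$QA=Q.\tag{6}$$

To state the first converse, define for $s>0$
$$h(s)=\inf\{(\mathbb EY)^2+s\operatorname{Var}Y\},$$
where $Y$ ranges over square-integrable variables that dominate a standard normal variable, $Y\ge\xi$ almost surely.

**Theorem 8 (Lower bound for every dataset)** *For every separable $S$ and every $k\ge0$ with $\tau_k>0$,*
$$\Delta(S)\ge\tau_k\,h\Big(\frac{k+1}{\tau_k}\Big).\tag{7}$$
*The right side is nondecreasing in $\tau_k$. We have $h(s)\sim s$ as $s\to0$, $h(s)\sim2\ln s$ as $s\to\infty$, and $h(s)\ge c\ln(1+s)$ for all $s$.*

**Proof of Theorem 8.** Apply Theorem 7 with $B=\Sigma$. By (6) and the definition of $\tau_k$, some $i$ satisfies
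$$\|Az_i\|^2\ge\|Qz_i\|^2\ge\tau_k\langle u,z_i\rangle^2.$$
Put $e=Az_i/\|Az_i\|$ and $a=\langle w,z_i\rangle/\|Az_i\|$, so that $\tau_ka^2\le\|w\|^2$. By (3), the variable $Y=a+\langle e,r(g)\rangle$ dominates $\xi=\langle e,g\rangle$. Its mean is $a$ and its variance is at most $\|\Sigma\|$. Hence (5) and (4) give
$$\tau_k(\mathbb EY)^2+(k+1)\operatorname{Var}Y\le\|w\|^2+\operatorname{tr}\Sigma+\eta\le\Delta(S)+\eta.$$
The infimum of the left side over all admissible $Y$ is the right side of (7), and is nondecreasing in $\tau_k$. Letting $\eta\to0$ proves (7).

It remains to estimate $h$. Taking $Y=\xi$ gives $h(s)\le s$. As $s\to0$, near-minimisers therefore have $\mathbb E|Y-\xi|=\mathbb EY\to0$. They converge in law to $\xi$, so $\operatorname{Var}Y\ge1-o(1)$ and $h(s)\sim s$.

For large $s$, let $\psi(b)=\mathbb E(\xi-b)_+^2$. For $b\ge0$,
$$\Pr(\xi\ge b+1)\le\psi(b)=\frac1{\sqrt{2\pi}}\int_0^\infty x^2e^{-(x+b)^2/2}\,dx\le\tfrac12e^{-b^2/2}.\tag{8}$$
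Taking $Y=\max(\xi,\sqrt{2\ln s})$ gives $h(s)\le(\sqrt{2\ln s}+1)^2+1$. Conversely, every admissible $Y$ has $a=\mathbb EY\ge0$ and $\operatorname{Var}Y\ge\psi(a)$. If $a^2\le2(1-\epsilon)\ln s$, then (8) gives $s\psi(a)\ge s^{\epsilon-o(1)}$, which eventually exceeds $2\ln s$. Thus $h(s)\sim2\ln s$. The last claim follows from the two limits, since $h$ is nondecreasing. ∎

For instance, suppose $\gamma\le1/4$ and that deleting $\lceil m^\alpha/\gamma^2\rceil$ directions at most doubles the margin. Then $\Delta\ge c\alpha\gamma^{-2}\ln m$. On every such dataset the bound of Shi et al. has the right order, however the points are arranged.

Theorem 8 uses only the smallest margin. The second converse recovers the entire union bound.

**Theorem 9 (Certificates are necessary)** *Let $\epsilon>0$ and $n\ge2$, and let $k\ge(1+\epsilon)n$ be an integer. Every separable dataset with $\Delta(S)\le n$ satisfies*
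$$t_k(S)\le C_\epsilon\,\frac{n\ln k}{\ln(k/n)}.$$

The proof uses three published results.

- *Matrix Laplace transform* (Tropp, 2012, Lemma 3.4). Independent bounded symmetric random matrices $X_l$ satisfy $\mathbb E\operatorname{tr}\exp(\sum_lX_l)\le\operatorname{tr}\exp(\sum_l\ln\mathbb Ee^{X_l})$.
- *Covariance identity* (see Bobkov et al., 2001). For Lipschitz $f_1,f_2$, we have $\operatorname{Cov}(f_1(g),f_2(g))=\int_0^1\mathbb E\langle\nabla f_1(g^\rho),\nabla f_2(g)\rangle\,d\rho$. Here $g^\rho=\rho g+\sqrt{1-\rho^2}\,g'$, with $g'$ an independent copy of $g$.
- *Convex hull theorem* (Talagrand, 1987; 2021, Section 2.11). For a finite set $T\ni0$, there are finitely many $s_1,s_2,\ldots\in\operatorname{span}T$ with $T\subset\operatorname{conv}\{0,s_1,s_2,\ldots\}$ and $\|s_j\|\sqrt{\ln(j+1)}\le C\,\mathbb E\max_{x\in T}\langle g,x\rangle$.

The idea of bounding a Gaussian width by comparison with a vector confined to the polar body comes from Eldan & Lehec (2014), who use stochastic localisation. We average independent copies of (3) instead.

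**Proof of Theorem 9.** Put $\lambda=n/k$, and apply Theorem 7 with $B=J$ and $\eta=\lambda$. This gives $\|J\|\le\lambda$, $\operatorname{tr}J\le n$ and $\|w\|^2\le n$. Define
$$T=\{0\}\cup\Big\{\frac{Az_i}{\langle w,z_i\rangle}\Big\}_{i\le m},\qquad\phi(y)=\max_{x\in T}\langle x,y\rangle,\qquad W=\mathbb E\phi(g).$$
For independent standard Gaussian vectors $g_1,\ldots,g_N$, let
$$\bar g=\frac1{\sqrt N}\sum_lg_l,\qquad\bar r=\frac1{\sqrt N}\sum_lr(g_l),\qquad H=\sum_lM(g_l).$$
Summing (3) gives, almost surely,
$$\langle x,\bar g-\bar r\rangle\le\sqrt N\quad\text{for all }x\in\operatorname{conv}T.\tag{9}$$

*Step 1: the averaged Jacobian has expected norm below one.* Let $\theta=\frac12\ln(k/n)$. Since $M$ is a projection, $\mathbb Ee^{\theta M}=I+(e^\theta-1)J$. Let $\mu_j\in[0,\lambda]$ be the eigenvalues of $J$. Subtracting the identity to remove the dependence on $d$, as in Minsker (2017), we get
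$$\mathbb Ee^{\theta\|H\|}-1\le\mathbb E\operatorname{tr}(e^{\theta H}-I)\le\sum_j\big[(1+(e^\theta-1)\mu_j)^N-1\big]\le k\big[(1+(e^\theta-1)\lambda)^N-1\big].$$
The last step uses convexity in $\mu_j$ and $\sum_j\mu_j/\lambda\le k$. Jensen's inequality and $e^\theta-1\le\theta e^\theta$ now give
$$\frac{\mathbb E\|H\|}N\le\frac{\ln k}{N\theta}+\lambda e^\theta=\frac{\ln k}{N\theta}+\sqrt{\frac nk}.$$
Define $\kappa>0$ by $1-2\kappa=(1+\epsilon)^{-1/2}$, and take $N=\lceil\ln k/(\kappa\theta)\rceil$. Then
$$\frac{\mathbb E\|H\|}N\le1-\kappa,\qquad N\le C_\epsilon\frac{\ln k}{\ln(k/n)}.\tag{10}$$

*Step 2: the width of $T$ is small.* For $\beta>0$ let $f(y)=\mathbb E\phi(y+\beta g)$, with $g$ independent of the $g_l$. This function is smooth and convex, and $\nabla f(y)\in\operatorname{conv}T$. Gaussian integration by parts gives, for every $y$,
$$\operatorname{tr}\nabla^2f(y)=\frac1\beta\,\mathbb E\langle g,\nabla\phi(y+\beta g)\rangle\le\frac W\beta.\tag{11}$$
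Let $G=\bar g+\beta g$. We have $\mathbb E[\bar g\mid G]=G/(1+\beta^2)$ and $\langle\nabla\phi(G),G\rangle=\phi(G)$. Therefore
$$\mathbb E\langle\nabla f(\bar g),\bar g\rangle=\frac{\mathbb E\phi(G)}{1+\beta^2}=\frac W{\sqrt{1+\beta^2}}.$$
Next apply the covariance identity on $\mathbb R^{Nd}$ to each coordinate of $\nabla f(\bar g)$ and the same coordinate of the centred vector $\bar r$. Using $\nabla^2f\succeq0$, (11) and (10),
$$\mathbb E\langle\nabla f(\bar g),\bar r\rangle=\int_0^1\mathbb E\operatorname{tr}\Big[\nabla^2f(\bar g^\rho)\frac HN\Big]d\rho\le(1-\kappa)\frac W\beta.$$
Substituting $x=\nabla f(\bar g)$ in (9) and taking expectations yields
$$W\Big(\frac1{\sqrt{1+\beta^2}}-\frac{1-\kappa}\beta\Big)\le\sqrt N.$$
The bracket is positive for a large enough $\beta$ that depends only on $\epsilon$. Hence $W^2\le C_\epsilon N$.

*Step 3: the certificate.* Take the trimming in (6), and put
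$$T'=\|w\|\,QT=\{0\}\cup\{Qz_i/\langle u,z_i\rangle\}_{i\le m}.$$
By Jensen's inequality $\mathbb E\phi(Qg)\le W$, so $\mathbb E\max_{x\in T'}\langle g,x\rangle\le\sqrt n\,W$. The convex hull theorem gives vectors $s_j\perp u$ with $\|s_j\|^2\le CnW^2/\ln(j+1)$ for $j\ge1$. Add $s_0=0$. Each
$$Pz_i=\langle u,z_i\rangle\big(u+Qz_i/\langle u,z_i\rangle\big)$$
is then a nonnegative combination of the $u+s_j$. With $t=6CnW^2$, the sum in (1) is at most $\sum_{j\ge1}(j+1)^{-3}<1/2$. Step 2 and (10) give the required bound on $t$. ∎

## 4. Balancing the Residual

We first construct a residual for every $A$ and then choose $A$. The difficulty is that a contraction can increase the statistical dimension of a cone, for example by shrinking the separating direction. We avoid this by letting $A$ act only on fluctuations about the mean.

Let $\mathcal K$ be the closed convex cone of square-integrable $K$-valued functions $X=X(g)$. For $0\prec A\preceq I$ define
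$$\Phi_A(X)=2\,\mathbb E\langle Ag,X\rangle-\mathbb E\|A(X-\mathbb EX)\|^2-\|\mathbb EX\|^2.$$
If $A\succeq\alpha I$, the subtracted terms total at least $\alpha^2\,\mathbb E\|X\|^2$. So $\Phi_A$ has a unique maximiser $X_A$ on $\mathcal K$. Set
$$V(A)=\Phi_A(X_A),\qquad w=\mathbb EX_A,\qquad r=A(X_A-w).$$

**Lemma 10 (Monotonicity)** *For every $0\prec A\preceq I$, the pair $(w,r)$ has the properties listed for it in Theorem 7, and (3) and (4) hold. Moreover, $\Sigma\preceq J\preceq I$, and both matrices depend continuously on $A$.*

**Proof of Theorem 7.** We look for a change of coordinates that flattens $B$, in the spirit of the positions of Forster (2002) and Bobkov (2011). Put
$$\lambda(A)=\frac{\operatorname{tr}B(A)+\eta}{k+1}.$$
Fix a small $\alpha\in(0,1)$, and let "clip" move each eigenvalue of a symmetric matrix to the nearest point of $[\alpha,1]$. By Lemma 10,
$$A\mapsto\operatorname{clip}\big(A+\lambda(A)I-B(A)\big)$$
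is a continuous self-map of the compact convex set $\{\alpha I\preceq A\preceq I\}$. Brouwer's theorem gives a fixed point $A$.

An orthonormal eigenbasis of $A+\lambda I-B$ diagonalises $A$, and hence also $B$. If a basis vector $e$ has $Ae=ae$ and $Be=\mu e$, then $a=\operatorname{clip}(a+\lambda-\mu)$. Thus
$$a<1\implies\mu\ge\lambda,\qquad a>\alpha\implies\mu\le\lambda.$$
Since $(k+1)\lambda>\operatorname{tr}B$, the first implication gives $\operatorname{rank}(I-A)\le k$. The second gives (5) once we exclude $a=\alpha$.

Suppose $a=\alpha$, so that $\mu\ge\eta/(k+1)$. Let $u_0$ attain the margin $\gamma$. Every $z\in K$ has $\|z\|\le\langle u_0,z\rangle/\gamma$, so $\mathbb E\|X_A\|\le\|w\|/\gamma\le\sqrt\Delta/\gamma$. The variable $F=\langle e,r\rangle=\alpha\langle e,X_A-w\rangle$ therefore satisfies $\mathbb E|F|\le2\alpha\sqrt\Delta/\gamma$. Also $\mathbb EF^2\le1$, because $\Sigma\preceq I$. Integration by parts and Hölder's inequality with exponents $4,4,2$ give
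$$\mu\le\langle e,Je\rangle=\mathbb E[\langle e,g\rangle F]\le3^{1/4}(\mathbb EF^2)^{1/4}(\mathbb E|F|)^{1/2}\le3^{1/4}\big(2\alpha\sqrt\Delta/\gamma\big)^{1/2}.$$
This is a contradiction if $\alpha$ was chosen small enough. ∎

**Proof of Lemma 10.** Half the $L^2$ gradient of $\Phi_A$ is
$$\Gamma_A(X)=Ag-A^2(X-\mathbb EX)-\mathbb EX.$$
At $X_A$ it equals $\Gamma=A(g-r)-w$. Optimality on a cone means that $\mathbb E\langle\Gamma,Y\rangle\le0$ for all $Y\in\mathcal K$, with equality for $Y=X_A$. Taking $Y$ to be $z_i$ times an indicator proves (3). It follows that $\langle\Gamma,X_A\rangle\le0$ almost surely, and hence that $\langle\Gamma,X_A\rangle=0$ almost surely.

Put $b=(A-A^{-1})w$. Then $g+b-AX_A=A^{-1}\Gamma$ lies in $(AK)^\circ$ and is orthogonal to $AX_A\in AK$. Therefore
$$r(g)=\Pi_{AK}(g+b)-Aw.$$
The nearest-point map onto a polyhedral cone is Lipschitz and piecewise linear, and on each piece it is the orthogonal projection onto the span of a face. So $M$ is almost surely an orthogonal projection. Integration by parts gives $J=\mathbb E\,rg^\top$. The Gaussian Poincaré inequality gives
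$$\langle e,\Sigma e\rangle\le\mathbb E\|Me\|^2=\langle e,Je\rangle\le\|e\|^2\quad\text{for all }e.$$

By separability $(AK)^\circ$ has interior points, so $r$ is constant on a nonempty open set. The left side of (3) is thus centred and not almost surely zero. This forces $\langle w,z_i\rangle>0$.

The identity $\mathbb E\langle\Gamma,X_A\rangle=0$ reads $\operatorname{tr}J=\operatorname{tr}\Sigma+\|w\|^2$. Substituting it in $\Phi_A$ gives $V(A)=\operatorname{tr}J$.

For continuity, let $A,A'\succeq\alpha I$. Adding the two optimality inequalities and using strong concavity gives
$$\alpha^2\|X_{A'}-X_A\|_{L^2}\le\|\Gamma_{A'}(X_A)-\Gamma_A(X_A)\|_{L^2}.$$
The right side tends to zero as $A'\to A$. So $X_A$ and $r$ are continuous in $L^2$, and $\Sigma=\mathbb E\,rr^\top$ and $J=\mathbb E\,rg^\top$ are continuous.

It remains to prove $V(A)\le\Delta$. Pointwise maximisation gives $X_I=\Pi_Kg$ and $V(I)=\Delta$. Let $A_s=A+s(I-A)$ for $s\in[0,1]$. The difference $V(A_{s'})-V(A_s)$ lies between the values of $\Phi_{A_{s'}}-\Phi_{A_s}$ at $X_{A_s}$ and at $X_{A_{s'}}$. By continuity, we may therefore differentiate with the maximiser held fixed. Writing $r_s,J_s,\Sigma_s$ for the quantities at $A_s$,
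$$\frac d{ds}V(A_s)=2\,\mathbb E\big\langle g-r_s,(I-A)A_s^{-1}r_s\big\rangle=2\operatorname{tr}\big[(I-A)A_s^{-1}(J_s-\Sigma_s)\big].$$
The matrices $I-A$ and $A_s^{-1}$ commute, so their product is positive semidefinite. So is $J_s-\Sigma_s$. The derivative is therefore nonnegative, and $V(A)\le V(I)$. ∎

## 5. Examples

### 5.1. Tightness of the bounds

The family $S_{D,\sigma}$ shows that neither converse can be improved. The first estimate below is the usual soft-thresholding calculation for the $\ell_1$ norm.

**Lemma 11 (Stretched data)** *The dataset $S_{D,\sigma}$ satisfies*

1. $\Delta\le\min\{D+1,\ 1+\sigma^2(1+2\ln(1+D/\sigma^2))\}$,
2. $\tau_k\ge\sigma^2(1-(k+1)/D)$,
3. $t_k\ge c\sigma^2\ln D$ *whenever* $D\ge32(k+1)$.

**Proof of Lemma 11.** The threshold is at most the ambient dimension $D+1$. The polar cone is $\{y:y_0+\sigma|y_i|\le0\text{ for all }i\ge1\}$. It contains the point with $y_0=-\sigma b$ and with $y_i$ equal to $g_i$ truncated to $[-b,b]$. By (8), $\Delta\le1+\sigma^2b^2+De^{-b^2/2}$. Taking $b^2=2\ln(1+D/\sigma^2)$ proves part 1.

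Now fix a $k$-trimming, and write $z_i^\pm=e_0\pm\sigma e_i$. We have
$$Qz_i^+-Qz_i^-=2\sigma Qe_i,\qquad\langle u,z_i^+\rangle+\langle u,z_i^-\rangle\le2,\qquad\sum_{i=1}^D\|(I-Q)e_i\|^2\le k+1.\tag{12}$$
If $\|Qz\|\le\sqrt\tau\langle u,z\rangle$ for all signed points $z$, then (12) gives $\sigma^2\|Qe_i\|^2\le\tau$. Averaging over $i$ proves part 2.

For a $(k,t)$-certificate, (2) and (12) give $\sigma\max_i|\langle g,Qe_i\rangle|\le Z$. At least $D/2$ indices have $\|(I-Q)e_i\|\le1/4$, and the corresponding $Qe_i$ are at least $\sqrt2-1/2$ apart. Sudakov's minoration gives $c\sigma\sqrt{\ln(D/2)}\le\mathbb EZ\le\sqrt{2t}$, which proves part 3. ∎

**Theorem 12 (Theorem 8 is sharp)** *For $k\ge0$ and $\tau\ge1$, put $s=(k+1)/\tau$ and $\Delta^*=\inf\{\Delta(S):\tau_k(S)\ge\tau\}$. Then*
$$1\le\frac{\Delta^*}{\tau h(s)}\le C.$$
*The ratio tends to $1$ when $s\to\infty$, and also when $s\to0$ and $k\to\infty$.*

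**Proof of Theorem 12.** The lower bound is Theorem 8. Lemma 11 with $D=k+2$ and $\sigma^2=(k+2)\tau$ gives $\Delta^*\le k+3$. This settles the range $s\le1$ and the second limit.

For an integer $q\ge2$, take $D=q(k+1)$ and $\sigma^2=\tau q/(q-1)$. Then
$$\Delta^*\le1+\frac q{q-1}\,\tau\big(1+2\ln(1+qs)\big).$$
The choice $q=2$ settles $s\ge1$. Letting $s\to\infty$ and then $q\to\infty$ gives the first limit. ∎

By Lemma 6, the best bound that a certificate can give is a constant times
$$U(S)=\min_k\big(k+1+t_k(S)\big),$$
and $U(S)\ge\Delta(S)/3$. We can now say how far above the threshold it can lie.

**Theorem 13 (Optimal trade-off)** *For $n\ge2$, let $t^*(n,k)=\sup\{t_k(S):\Delta(S)\le n\}$. Then*
$$t^*(n,k)=\infty\quad\text{if }k\le n-3,\qquad t^*(n,k)=\Theta_\epsilon\Big(\frac{n\ln k}{\ln(k/n)}\Big)\quad\text{if }k\ge(1+\epsilon)n.$$
*Consequently, for $n\ge16$,*
$$\sup\{U(S):\Delta(S)\le n\}=\Theta\Big(\frac{n\ln n}{\ln\ln n}\Big).$$

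**Proof of Theorem 13.** For the first claim take $D=k+2$ and let $\sigma\to\infty$. Then $\Delta\le k+3\le n$, while $t_k\ge\tau_k\to\infty$.

For the second claim, the upper bound is Theorem 9. For the lower bound take $D=32(k+1)$, $\ell=\ln(D/n)\ge\ln32$ and $\sigma^2=n/(20\ell)$. Since $1+D/\sigma^2\le21\ell e^\ell\le e^{3\ell}$, Lemma 11 gives
$$\Delta\le1+\frac{7n}{20}\le n,\qquad t_k\ge\frac{cn\ln k}{\ell}.$$
It remains to note that $\ell\le\ln64+\ln(k/n)\le C_\epsilon\ln(k/n)$.

The upper bound on $U$ follows by choosing $k=\lceil n\sqrt{\ln n}\rceil$. For the lower bound, use the dataset just constructed for $k_0=\lceil n\ln n\rceil$. Every $k\le k_0$ has $t_k\ge t_{k_0}\ge cn\ln n/\ln\ln n$, and every larger $k$ itself exceeds $n\ln n$. ∎

### 5.2. The one-parameter method

For $L\ge2$ classes, Shi et al. split a Gaussian matrix into blocks $R_1,\ldots,R_L$. They seek one vector $v\in\mathbb R^n$ with $\langle v,R_yx\rangle>\langle v,R_{y'}x\rangle$ for all $(x,y)\in S$ and $y'\ne y$. This is the binary problem for the dataset $\tilde S$ with signed points $x\otimes(e_y-e_{y'})$, so all our results apply to it. They describe the memory $n$ as independent of the number of classes. For error-free separation this cannot hold.

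**Corollary 14 (Memory grows with the number of classes)** *Every linearly separable dataset in which all $L$ classes occur has $\Delta(\tilde S)\ge\frac12\lfloor L/2\rfloor$. For $0<\gamma\le1/2$ and $m=2DL$ with $D\ge2$, some $m$-point dataset with normalised multiclass margin $\gamma$ has*
$$\Delta(\tilde S)\ge cL\gamma^{-2}\ln(1+m\gamma^2/L).$$

**Proof of Corollary 14.** Statistical dimension is monotone under inclusion, additive over orthogonal cones, and equal to $1/2$ for a ray. Pair up the classes and take one constraint from each pair. This gives $\lfloor L/2\rfloor$ orthogonal rays, and proves the first claim.

For the second, give each class its own copy of the points $e_0\pm\sigma e_i$, with $\sigma^2=\gamma^{-2}-1$, in mutually orthogonal subspaces. Use the copies of $e_0$ as class vectors. Each point has cosine $\gamma$ with its own class vector and cosine $0$ with the others. The constraints comparing class $y$ with class $y+1$ (mod $L$) generate $L$ orthogonal copies of the cone of $S_{D,\sigma}$. With $k+1=\lfloor D/2\rfloor$, Lemma 11 gives $\tau_k\ge\sigma^2/2$. Apply Theorem 8 to each copy. ∎

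The argument of Shi et al. yields a positive margin at $n=O(L\gamma^{-2}\ln(mL))$. Corollary 14 shows that this order is optimal once $m\ge(L/\gamma^2)^2$.

## 6. Conclusion

Knowledge of the data can improve the bound of Shi et al. in two evident ways. One can set aside a few directions, and one can take the union bound over a better generating set, with individual margins. We have shown that on every dataset these two steps come within a factor $O(\ln n/\ln\ln n)$ of the true threshold $n$, and that on some datasets this factor is needed. If $n^{1+\alpha}$ directions are set aside, the union bound for the remainder needs only $O_\alpha(n)$ projections.

The results concern Gaussian matrices, and our proof that certificates exist does not give an efficient algorithm. We have not determined the leading constant in Theorem 9, or the behaviour of $t^*(n,k)$ as $k/n\to1$. The multiclass setting in which all $L$ weight vectors are retrained after a common projection is also not covered.

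## References

Amelunxen, D., Lotz, M., McCoy, M. B., and Tropp, J. A. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 3, 2014.

Arriaga, R. I. and Vempala, S. An algorithmic theory of learning: robust concepts and random projection. *Machine Learning*, 63, 2006.

Balcan, M.-F., Blum, A., and Vempala, S. Kernels as features: on kernels, margins, and low-dimensional mappings. *Machine Learning*, 65, 2006.

Bandeira, A. S., Mixon, D. G., and Recht, B. Compressive classification and the rare eclipse problem. arXiv:1404.3203, 2014.

Bangachev, K., Bresler, G., Kogan, J., and Polyanskiy, Y. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.

Bizeul, P. Optimal MM\* bounds for convex bodies. arXiv:2607.29458, 2026.

Bobkov, S. G. On Milman's ellipsoids and M-position of convex bodies. *Contemporary Mathematics*, 545, 2011.

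Bobkov, S. G., Götze, F., and Houdré, C. On Gaussian and Bernoulli covariance representations. *Bernoulli*, 7, 2001.

Durrant, R. J. and Kabán, A. Sharp generalization error bounds for randomly-projected classifiers. *ICML*, 2013.

Eldan, R. and Lehec, J. Bounding the norm of a log-concave vector via thin-shell estimates. *Geometric Aspects of Functional Analysis*, 2014.

Forster, J. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65, 2002.

Gordon, Y. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. *Geometric Aspects of Functional Analysis*, 1988.

Kabán, A. and Durrant, R. J. Structure-aware error bounds for linear classification with the zero-one loss. arXiv:1709.09782, 2017.

Li, W. V. and Linde, W. Approximation, metric entropy and small ball estimates for Gaussian measures. *Annals of Probability*, 27, 1999.

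McVay, P., Liu, T., and Narayanan, K. On linear separability under linear compression with applications to hard support vector machine. arXiv:2202.01118, 2022.

Minsker, S. On some extensions of Bernstein's inequality for self-adjoint operators. *Statistics & Probability Letters*, 127, 2017.

Paouris, G. and Pathak, R. Optimal mean width and metric entropy estimates for convex bodies. arXiv:2607.29522, 2026.

Pisier, G. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

Shi, Q., Shen, C., Hill, R., and van den Hengel, A. Is margin preserved after random projection? *ICML*, 2012. arXiv:1206.4651.

Talagrand, M. Regularity of Gaussian processes. *Acta Mathematica*, 159, 1987.

Talagrand, M. *Upper and Lower Bounds for Stochastic Processes*, 2nd edition. Springer, 2021.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.
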